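\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
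\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Douglas--Rachford solves well-conditioned random linear feasibility problems in $O(\log^2 d)$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Douglas--Rachford method for the nonnegative orthant of $\R^d$ and a translate of a uniformly random subspace of dimension $\delta d$, where $\delta$ is bounded away from $0$ and $1$. Fix a translation vector and a starting point that satisfy a quantitative Slater condition. We prove that, with high probability, the method reaches an exact solution in $O(\log^2 d)$ steps, and that its relative error after $n$ steps is at most $C\exp(-cn^{3/2})$, with constants independent of $d$.

If $\delta$ is less than and bounded away from $1/2$, these bounds hold simultaneously for all translation vectors and starting points satisfying the condition. In this uniform statement both the order $\log^2 d$ and the exponent $3/2$ are optimal.

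For two cones, the random subspace itself and the orthant, the upper bounds hold with high probability from any fixed starting point, provided that $\delta$ is bounded away from $0$, $1/2$ and $1$.
\end{abstract}

\section{Introduction}

The Douglas--Rachford method \cite{LM79} sometimes lands exactly on a solution. Spingarn \cite{Spi85} discovered this for strictly feasible systems of linear inequalities. Bauschke, Dao, Noll and Phan \cite{BDNP16} proved it for any affine subspace that meets the interior of a polyhedron, and applied their theorem to linear equations with a positivity constraint. Further sufficient conditions appear in \cite{BD17}. Pe\~na, Vera and Zuluaga \cite{PVZ21} obtained linear rates in terms of condition measures, and showed that for a subspace and the orthant the method identifies the maximal supports of the primal and dual solutions in finitely many steps.

For two convex cones in the plane, Dao, Dressler, Liao and Roshchina \cite{DDLR23} proved more. If the operator has a nonzero fixed point, then the number of steps is bounded independently of the starting point, and no other method in a natural three-parameter family has this property. They asked whether this advantage is typical in other settings, such as higher dimensions.

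In high dimension the question has to be quantitative, since termination after a huge number of steps would say little about the performance of the method. The proofs in \cite{Spi85,BDNP16} argue by contradiction and give no bound. A linear rate gives none either, because the limit may have arbitrarily small positive coordinates. We determine the order of the termination time for Gaussian systems
\[
Gx=b,\qquad x\geq 0,\qquad x\in\R^d,
\]
in the following sense. Let the number of equations lie between $(1/2+\gamma)d$ and $(1-\gamma)d$, with $\gamma>0$ fixed, and consider all right-hand sides and starting points that satisfy a quantitative Slater condition. With high probability, the largest number of steps taken by the unmodified method is of order $\log^2 d$ (Corollary~\ref{cor:sharp}). For a right-hand side and a starting point generated from a Slater pair fixed in advance, the upper bound needs only that the number of equations lie between $\gamma d$ and $(1-\gamma)d$ (Theorem~\ref{thm:main}). We prove a similar bound for two cones (Theorem~\ref{thm:cones}).

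We know of no earlier polylogarithmic bound on the termination time of this method for random systems. The closest probabilistic results that we know concern other algorithms and other models. They include polynomial iteration bounds for the perceptron \cite{BD02} and for the restarted primal-dual hybrid gradient method \cite{Xio25}, and the block projection scheme used in \cite{BOT24} to restore feasibility in random linear programs. Restricted isometry estimates were applied to the local linear rate of the Douglas--Rachford method in \cite{DZ16}.

The planar picture of \cite{DDLR23} is at the center of our proof. When few constraints are violated, each coordinate follows a small perturbation of the Douglas--Rachford iteration for a line and a halfplane. The unperturbed iteration rotates and then stops, so a coordinate can remain active only if the perturbations repeatedly have the right sign. For a random subspace, $s$ coordinates can supply such signs to one another only $O(\log(\ee d/s))$ times before half of them drop out. Summing over dyadic values of $s$ gives $\log^2 d$.

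\medskip
Section~\ref{sec:main} describes the model and states the results. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the trajectories that show their sharpness.

\medskip
Inequalities between vectors, the absolute value $|x|$, and the parts $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ are understood coordinatewise. For $S\subseteq\{1,\dots,d\}$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $e_i$ for the standard basis vectors, $\one$ for the vector of ones, $\|\cdot\|$ for the Euclidean or operator norm, and $P_D$ for the projection onto a closed convex set $D$. The positive constants $C$ and $c$ may change from line to line and never depend on $d$.

\section{Random Feasibility Problems and the Main Results}\label{sec:main}

Fix $\gamma\in(0,1/4]$. Throughout, $L$ is a uniformly distributed subspace of $\R^d$ of dimension
\[
m=\delta d,\qquad \gamma\leq\delta\leq 1-\gamma .
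\]
For example, $L$ can be the kernel of a $(d-m)\times d$ standard Gaussian matrix $G$, in which case $z+L=\{x: Gx=Gz\}$. We put $P\coloneqq P_L$, $Q\coloneqq\Id-P$ and $B\coloneqq\R^d_+$. For a translate $A$ of $L$, the \emph{Douglas--Rachford operator} is
\[
T\coloneqq\tfrac12(\Id+R_B\circ R_A),\qquad R_A\coloneqq 2P_A-\Id,\quad R_B\coloneqq 2P_B-\Id .
\]
It is firmly nonexpansive and fixes every point of $A\cap B$. If $A\cap B\neq\varnothing$, then $x_n\coloneqq T^n(x_0)$ converges to a fixed point, which we denote by $\bar x$. If $A\cap\Int B\neq\varnothing$, then $\bar x\in A\cap B$ and $x_n=\bar x$ for all large $n$ \cite[Theorem~3.7]{BDNP16}. The least such $n$ is the \emph{termination time}. Our aim is to prove that
\begin{equation}\label{eq:goal}
x_n=\bar x\ \text{ for all } n\geq C\log^2 d,
\qquad
\|x_n-\bar x\|\leq C\exp(-cn^{3/2})\,\|x_0-\bar x\|\ \text{ for all } n\in\N .
\end{equation}

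\begin{definition}[Admissible pair]
Let $\alpha,\rho>0$. A pair $(z,x_0)\in\Int B\times\R^d$ is \emph{$(\alpha,\rho)$-admissible} if
\[
z_i\geq\rho\,\|x_0-z\|/\sqrt d\quad\text{for all but at most $\alpha d$ indices } i.
\]
Its \emph{trajectory} is the sequence $(x_n)$ generated from $x_0$ with $A=z+L$.
\end{definition}

This is our quantitative Slater condition. The method uses only $A$, and does not need to know $z$. If the coordinates of $z$ are independent copies of a positive random variable with finite variance, then for every $\alpha>0$ there is a $\rho>0$ such that $(z,0)$ is $(\alpha,\rho)$-admissible with probability tending to one.

\begin{theorem}\label{thm:main}
There is an $\alpha=\alpha(\gamma)>0$ such that, for every $\rho>0$, the following statements hold with constants $C,c$ depending only on $\gamma$ and $\rho$.
\begin{enumerate}[(i)]
\item\label{main:uniform} If $\delta\leq 1/2-\gamma$, then with probability at least $1-C/d$ the trajectories of all $(\alpha,\rho)$-admissible pairs satisfy \eqref{eq:goal}.
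\item\label{main:fixed} For any $\delta\in[\gamma,1-\gamma]$ and any fixed $(\alpha,\rho)$-admissible pair, the trajectory satisfies \eqref{eq:goal} with probability at least $1-C/d$.
\end{enumerate}
\end{theorem}

For two cones no Slater point needs to be assumed. It is enough to stay away from $\delta=1/2$, the threshold at which $L\cap B$ becomes nontrivial \cite{Wen62}.

\begin{theorem}\label{thm:cones}
Let $A=L$ and $|\delta-1/2|\geq\gamma$, and fix any $x_0\neq0$. With probability at least $1-C/d$, the sequence $(x_n)$ satisfies \eqref{eq:goal}, and $\bar x$ is a nonzero point of $L\cap B$ if $\delta>1/2$ and of $L^\perp\cap B$ if $\delta<1/2$. The constants depend only on $\gamma$.
\end{theorem}

\begin{remark}
On the event of Theorem~\ref{thm:main}\ref{main:uniform}, the method of alternating projections never terminates unless $P_A(x_0)\in B$. Indeed, $L\cap B=\{0\}$ on that event, by \ref{R3} below. If $a\in A\setminus B$, then $a'=P_AP_B(a)=a+Pa^-$ satisfies $\ip{a^-}{a'}=-\|Qa^-\|^2<0$, so $a'\in A\setminus B$.
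\end{remark}

The next result shows that neither order in Theorem~\ref{thm:main}\ref{main:uniform} can be improved.

\begin{theorem}\label{thm:lower}
Let $A=\one+L$. With probability tending to one as $d\to\infty$, there are a starting point $x_0$, depending on $L$, and an integer $N\geq c\log^2 d$ such that
\[
\|x_0-\one\|\leq d^{1/50}\quad\text{and}\quad \|x_N-\bar x\|\geq\exp(-CN^{3/2})\,\|x_0-\bar x\|>0 .
\]
The constants depend only on $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $\delta\leq1/2-\gamma$, let $\alpha$ be as in Theorem~\ref{thm:main}, and fix $\rho>0$. With probability tending to one, the largest termination time of an $(\alpha,\rho)$-admissible pair lies between $c\log^2d$ and $C\log^2d$.
\end{corollary}
\begin{proof}
For large $d$, the pair $(\one,x_0)$ of Theorem~\ref{thm:lower} is admissible, and its termination time exceeds $N$. The upper bound is Theorem~\ref{thm:main}\ref{main:uniform}.
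\end{proof}

\section{Termination time of the Douglas--Rachford method}\label{sec:upper}

We first isolate three properties of a random subspace (Section~\ref{sec:random}). We then show that the method stops quickly once few coordinates remain active (Section~\ref{sec:sparse}), and that it enters this regime after a bounded number of steps (Sections~\ref{sec:dense} and~\ref{sec:fixed}). We may assume that $d$ is large, since otherwise the bound $1-C/d$ is trivial.

\subsection{Properties of a random subspace}\label{sec:random}

We use two standard facts. First, by orthogonal invariance, for a fixed $q\neq0$ we have
\begin{equation}\label{eq:beta}
Pq=\beta q+\sqrt{\beta(1-\beta)}\,\|q\|\,\xi ,
\end{equation}
where $\beta$ has the $\mathrm{Beta}(m/2,(d-m)/2)$ distribution, with mean $\delta$ and variance at most $1/d$, and $\xi$ is independent of $\beta$ and uniform on the unit sphere of $q^\perp$. Second, if $F$ is $1$-Lipschitz in the Frobenius norm, then concentration on the special orthogonal group \cite[Theorem~5.17]{Mec19} gives, with an absolute constant $c_0>0$,
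\begin{equation}\label{eq:conc}
\Prob\big(|F(P)-\E F(P)|\geq t\big)\leq2\exp(-c_0dt^2).
\end{equation}

\begin{proposition}\label{prop:random}
There are positive constants $C_1,C_2,c_2,c_3$, depending only on $\gamma$, such that the following hold with probability at least $1-C/d$. Here $\eta(s)\coloneqq C_1\sqrt{(s/d)\log(\ee d/s)}$, which increases on $(0,d]$.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} Every $s\times s$ principal submatrix of $P-\delta\Id$ has norm at most $\eta(s)$.
\item\label{R2} Let $s\in\{1,\dots,d\}$ and $M\geq C_2\log(\ee d/s)$. Let $S,V_1,\dots,V_M$ be pairwise disjoint index sets of total size at most $s$, with $|S|\geq s/2$, and let $f_j$ be a unit vector supported in $V_j$. Then
\[
\max_{j}\|(Pf_j)^-_S\|\geq c_2\sqrt{s/d}.
\]
\item\label{R3} If $\delta\geq1/2+\gamma$, then $\|Pw\|\geq c_3\|w\|$ for all $w\in B$. If $\delta\leq1/2-\gamma$, then $\|Qw\|\geq c_3\|w\|$ for all $w\in B$.
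\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\sum_{s=1}^d(s/\ee d)^{3s}\leq d^{-2}$.

Property \ref{R1} follows from the usual net argument for restricted isometries \cite{BDDW08}. There are at most $(\ee d/s)^s$ supports of size $s$. For each of them, the norm in question is at most twice the maximum of $|\ip{f}{Pf}-\delta|$ over a $1/4$-net of at most $9^s$ unit vectors. By \eqref{eq:conc}, if $C_1$ is large, the failure probability for a given $s$ is at most $2(s/\ee d)^{3s}$.

For \ref{R2} it suffices to take $M=\lceil C_2\log(\ee d/s)\rceil$. Fix the sets and the vectors, and put
\[
F(P)\coloneqq(M|S|)^{-1/2}\sum_{j=1}^M\sum_{i\in S}\ip{e_i}{Pf_j}^-\ \leq\ \sqrt M\max_j\|(Pf_j)^-_S\| .
\]
The matrices $e_if_j^{\top}$ are orthonormal, so $F$ is $1$-Lipschitz. Since $e_i\perp f_j$, formula \eqref{eq:beta} gives $\E\ip{e_i}{Pf_j}^-\geq c/\sqrt d$. Hence $\E F(P)\geq4c_2\sqrt{Ms/d}$ for some $c_2\in(0,C_1)$. By \eqref{eq:conc},
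\begin{equation}\label{eq:netbound}
\max_j\|(Pf_j)^-_S\|\geq2c_2\sqrt{s/d}
\end{equation}
except with probability $2\exp(-4c_0c_2^2Ms)$. Now let the sets vary, and let each $f_j$ range over an $\varepsilon$-net of the unit sphere of $\R^{V_j}$, where $\varepsilon=c_2/(C_1\sqrt{\log(\ee d/s)})$. As the supports are disjoint, the number of choices is at most
\[
(\ee d/s)^s(M+2)^s(3/\varepsilon)^s .
\]
If $C_2$ is large, this is at most $\exp(2c_0c_2^2Ms)$, and \eqref{eq:netbound} holds for all these choices except with probability $2(s/\ee d)^{3s}$. By \ref{R1}, replacing $f_j$ by a nearest point of the net changes $(Pf_j)_S=((P-\delta\Id)f_j)_S$ by at most $\eta(s)\varepsilon=c_2\sqrt{s/d}$. This proves \ref{R2}.

For \ref{R3}, by symmetry let $\delta\geq1/2+\gamma$, and realize $L$ as the row space of an $m\times d$ standard Gaussian matrix $G$. Gordon's inequality \cite{Gor88} states that, for a closed subset $\Omega$ of the unit sphere and a standard Gaussian vector $g$,
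\[
\E\min_{w\in\Omega}\|Gw\|\geq\sqrt{m-1}-\E\max_{w\in\Omega}\ip{g}{w}.
\]
When $\Omega$ is the set of unit vectors in $B$, the last expectation is at most $\E\|g^+\|\leq\sqrt{d/2}$. By Gaussian concentration, with probability at least $1-2\exp(-cd)$ the minimum is at least $c\sqrt d$ and $\|G\|\leq3\sqrt d$. It remains to use $\|Gw\|\leq\|G\|\|Pw\|$.
\end{proof}

\subsection{Reduction to planar dynamics when few coordinates are active}\label{sec:sparse}

For any translate $A$ of $L$, put
\[
a_n\coloneqq P_A(x_n),\qquad y_n\coloneqq R_A(x_n),\qquad w_n\coloneqq y_n^- .
\]
Since $x_{n+1}=x_n-a_n+y_n^+$ and $x_n-a_n=a_n-y_n$, we have
\begin{equation}\label{eq:rec}
x_{n+1}=a_n+w_n,\qquad a_{n+1}=a_n+Pw_n,\qquad y_{n+1}=a_{n+1}-Qw_n .
\end{equation}

This subsection and the next are deterministic. We assume \ref{R1}, \ref{R2} and $A\cap\Int B\neq\varnothing$. Then $\bar x\in A\cap B$ and $w_n=0$ for large $n$. Define
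\[
\Delta_n\coloneqq\|x_n-\bar x\|,\qquad W_n\coloneqq\sum_{k\geq n}w_k,\qquad r_n\coloneqq\sum_{k\geq n}\|w_k\|,\qquad U_n\coloneqq\supp W_n .
\]
The set $U_n$ consists of the coordinates that are \emph{active} at time $n$ or later. The sequences $\Delta_n$, $W_n$, $r_n$ and $U_n$ are nonincreasing. From \eqref{eq:rec}, $\bar x\geq0$ and $\|y_n-\bar x\|=\Delta_n$ we obtain
\begin{equation}\label{eq:basic}
a_n=\bar x-PW_n,\qquad\|w_n\|\leq\Delta_n,\qquad\Delta_{n+1}=\|Qw_n-PW_{n+1}\|\leq r_n .
\end{equation}
On $\supp w_k$ we have $0\leq\bar x\leq\bar x-y_k$, so $\|\bar x_{\supp w_k}\|\leq\Delta_k$. Consequently,
\begin{equation}\label{eq:limitsmall}
\|\bar x_{U_n}\|\leq\sum_{k\geq n}\Delta_k,\qquad 0\leq\ip{W_n}{\bar x}\leq r_n\Delta_n .
\end{equation}

In this subsection all constants depend only on $\gamma$. With $\nu_n\coloneqq(P-\delta\Id)w_n$, each coordinate of \eqref{eq:rec} satisfies
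\begin{equation}\label{eq:planar}
a_{n+1}=a_n+\delta w_n+\nu_n,\qquad w_{n+1}=\big((1-\delta)w_n-\nu_n-a_{n+1}\big)^+ .
\end{equation}
Write $\delta=\sin^2\theta$ with $0<\theta<\pi/2$. For $\nu_n=0$, the recursion \eqref{eq:planar} describes the Douglas--Rachford method for a halfplane and a line that meets its boundary at the angle $\theta$. The next lemma is a perturbed version of this case of \cite[Theorem~2.2]{DDLR23}.

\begin{lemma}\label{lem:planar}
Let $\ell\coloneqq1+\lceil\pi/\arcsin\sqrt\gamma\,\rceil$. Any real sequences satisfying \eqref{eq:planar} with $w_0\geq0$ obey
\begin{align}
w_{n+\ell}&\leq C\sum_{k=n}^{n+\ell-1}|\nu_k|,\label{eq:forward}\\
(1-\delta)w_n-\nu_n&\leq C\Big(|a_{n+\ell+1}|+\sum_{k=n+1}^{n+\ell}|\nu_k|\Big).\label{eq:backward}
\end{align}
\end{lemma}

\begin{proof}
We may take $n=0$. Suppose first that all $\nu_k$ vanish. If $w_k=0$ for some $k\geq1$, then $a_k\geq(1-\delta)w_{k-1}\geq0$, and the state $(a_k,w_k)$ does not change again. If instead $w_1,\dots,w_\ell$ are all positive, eliminating $a_k$ gives
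\[
w_{k+2}=2(1-\delta)w_{k+1}-(1-\delta)w_k\qquad(0\leq k\leq\ell-2).
\]
Thus $w_k=\varrho\cos^k\theta\,\sin(k\theta+\varphi)$ for some $\varrho>0$ and $\varphi$, and positivity forces $(\ell-1)\theta<\pi$. This contradicts the choice of $\ell$, so $w_\ell=0$. One step of \eqref{eq:planar} is a Lipschitz function of $(a_k,w_k,\nu_k)$, with an absolute constant. Comparison with the unperturbed sequence starting at $(a_0,w_0)$ therefore proves \eqref{eq:forward}.

Let $X$ be the expression in parentheses on the right of \eqref{eq:backward}. Since $w_k\geq0$, we have $a_k\leq X$ for $1\leq k\leq\ell+1$. Also $w_{\ell+1}\leq CX$ by \eqref{eq:forward}. The inequality
\[
(1-\delta)w_k-\nu_k\leq a_{k+1}+w_{k+1},
\]
used for $k=\ell,\ell-1,\dots,1$, gives $w_1\leq CX$. Used once more for $k=0$, it gives \eqref{eq:backward}.
\end{proof}

The point of \eqref{eq:backward} is that $\nu_n$ is absent from its right side. If the later perturbations are small, a coordinate that ends near zero must have received a nearly nonnegative perturbation at time $n$. Property \ref{R2} limits how often this can happen.

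\begin{proposition}\label{prop:sparse}
There is an $\alpha=\alpha(\gamma)\in(0,1/2)$, with $\eta(2\alpha d)\leq\gamma/2$, such that $|U_K|\leq\alpha d$ implies
\[
r_{K+k}=0\ \text{ for } k\geq C\log^2d,\qquad r_{K+k}\leq C\exp(-ck^{3/2})\,r_K\ \text{ for } k\geq0 .
\]
\end{proposition}

\begin{proof}
Suppose that $s\coloneqq|U_n|$ satisfies $1\leq s\leq\alpha d$. By \ref{R1},
\begin{equation}\label{eq:noise}
\|(\nu_k)_{U_n}\|\leq\eta(s)\|w_k\|\qquad(k\geq n).
\end{equation}
Apply \eqref{eq:forward} to the coordinates in $U_n$, take norms, and sum over time. This gives
\begin{equation}\label{eq:contract}
r_{k+\ell}\leq\omega r_k\quad(k\geq n),\qquad\text{where }\omega\coloneqq C_4\eta(s)
\end{equation}
and $C_4=C_4(\gamma)\geq1$. We take $\alpha$ small enough that $\omega\leq1/2$.

Put $M=\lceil C_2\log(\ee d/s)\rceil$ and $t_j=n+3\ell j$. We claim that
\begin{equation}\label{eq:halve}
|U_{t_M}|<s/2 .
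\end{equation}
Suppose not. The sets $S=U_{t_M}$ and $V_j=U_{t_{j-1}}\setminus U_{t_j}$, $1\leq j\leq M$, partition $U_n$, and $r_k>0$ for $k\leq t_M$. Fix $j$ and write $U=U_{t_j}$. By \eqref{eq:contract}, there is a $k\in[t_{j-1},t_{j-1}+\ell)$ with
\[
r_{k+1}\leq\omega^{1/\ell}r_k .
\]
Since $t_j\geq k+\ell+2$, the estimates \eqref{eq:basic}, \eqref{eq:limitsmall} and \eqref{eq:contract} give
\[
\|(a_{k+\ell+1})_U\|\leq r_{k+\ell+1}+\sum_{l\geq k+\ell+1}r_l\leq(2\ell+1)\,\omega r_{k+1}.
\]
Hence, by \eqref{eq:backward} and \eqref{eq:noise},
\[
\big\|\big((1-\delta)w_k-\nu_k\big)^+_U\big\|\leq C\omega r_{k+1}\leq C\omega^{1+1/\ell}r_k .
\]
Using $w_k\geq0$ and \eqref{eq:noise} once more, we conclude that
\[
\|(\nu_k)^-_U\|\leq C\omega^{1+1/\ell}r_k\qquad\text{and}\qquad\|(w_k)_U\|\leq C\omega r_k .
\]
The vector $f_j\coloneqq w_k-(w_k)_U$ is supported in $V_j$. For small $\alpha$ it satisfies $\|f_j\|\geq r_k-r_{k+1}-C\omega r_k\geq r_k/2$. On $S\subseteq U$ we have $Pf_j=\nu_k-(P-\delta\Id)\big((w_k)_U\big)$, so \ref{R1} yields
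\[
\|(Pf_j)^-_S\|\leq C(\omega^{1+1/\ell}+\omega^2)r_k\leq C\omega^{1+1/\ell}\|f_j\| .
\]
The ratio $\omega^{1+1/\ell}/\sqrt{s/d}$ tends to zero with $s/d$. For small $\alpha$, the vectors $f_j/\|f_j\|$ therefore violate \ref{R2}. This proves \eqref{eq:halve}.

If $\alpha d2^{-j-1}<s\leq\alpha d2^{-j}$, then $M\leq C(j+1)$. Iterating \eqref{eq:halve}, we find that $|U_{K+k}|\leq\alpha d2^{-j}$ whenever $k\geq Cj^2$. Taking $j=\lceil\log_2d\rceil$ proves the first assertion. The same bound and \eqref{eq:contract} give
\[
r_{K+k+\ell}\leq\min\{1/2,\,C\exp(-c\sqrt k)\}\,r_{K+k}.
\]
Multiplying these inequalities over $k=0,\ell,2\ell,\dots$ proves the second.
\end{proof}

\subsection{Reaching the regime with few active coordinates}\label{sec:dense}

From now on $\alpha$ is the constant of Proposition~\ref{prop:sparse}, and constants may also depend on $\rho$. Consider the trajectory of an $(\alpha,\rho)$-admissible pair $(z,x_0)$. The case $x_0=z$ is trivial, so after scaling we assume $\|x_0-z\|=\sqrt d$. The points $x_n,a_n,y_n,\bar x$ then lie within distance $\sqrt d$ of $z$.

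We begin with a linear rate, which we derive from an error bound in the standard way (compare \cite{PVZ21}).

\begin{lemma}\label{lem:linear}
If $w\in B$, $a\in A$ and $\|a-z\|\leq\sqrt d$, then
\begin{equation}\label{eq:coercive}
\|w\|\leq C\big(\|Pw\|+|\ip{w}{a}|/\sqrt d\,\big).
\end{equation}
Moreover, there is a $\lambda=\lambda(\gamma,\rho)\in(0,1)$ such that, for all $n\geq0$ and $k\geq1$,
\begin{equation}\label{eq:linear}
\Delta_{n+1}\leq\lambda\Delta_n,\qquad r_n+\|\bar x_{U_n}\|\leq C\Delta_n,\qquad r_{n+k}+\|\bar x_{U_{n+k}}\|\leq C\lambda^kr_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $J=\{i:z_i<\rho\}$ and $X=(\sqrt d\|Pw\|+|\ip{w}{a}|)/\rho$. As $z-a\in L$, we have $\sum_{i\notin J}w_i\leq\ip{w}{z}/\rho\leq X$. The set $I=J\cup\{i:w_i>X/(\alpha d)\}$ thus has at most $2\alpha d$ elements, and $\|w-w_I\|^2\leq X^2/(\alpha d)$. By \ref{R1},
\[
\sqrt{\gamma/2}\,\|w_I\|\leq\|Pw_I\|\leq\|Pw\|+\|w-w_I\| .
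\]
This proves \eqref{eq:coercive}.

Put $t=\|x_{n+1}-x_n\|=\|y_n^+-a_n\|$. We have $\|Pw_n\|=\|a_{n+1}-a_n\|\leq t$. Since $\|w_n\|\leq\|y_n-z\|\leq\sqrt d$, we also have $|\ip{w_n}{a_n}|=|\ip{w_n}{a_n-y_n^+}|\leq\sqrt d\,t$. Hence $\|w_n\|\leq Ct$ by \eqref{eq:coercive}.

Let $a=P_{A\cap B}(a_n)$. The optimality conditions give $a-a_n=Pw$ with $w\geq0$ and $\ip{w}{a}=0$. By \eqref{eq:coercive}, $\|w\|\leq C\|a-a_n\|$, and therefore
\[
\|a-a_n\|^2=-\ip{w}{a_n}\leq\ip{w}{y_n^+-a_n}\leq C\|a-a_n\|\,t .
\]
It follows that $\|x_{n+1}-a\|\leq Ct$. As $a$ is a fixed point, $\|\bar x-a\|\leq\|x_{n+1}-a\|$, so $\Delta_{n+1}\leq Ct$. Firm nonexpansiveness gives $\Delta_{n+1}^2+t^2\leq\Delta_n^2$, which proves the first inequality in \eqref{eq:linear}. The other two follow from it, \eqref{eq:basic} and \eqref{eq:limitsmall}.
\end{proof}

Fix a sequence $\tau=(\tau_n)_{n\geq0}$ of positive numbers. We call a trajectory as above \emph{$K$-regular} if $r_K>0$ and at least one of the following conditions holds:
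\begin{enumerate}[(a)]
\item\label{reg:a} $\|Qw\|\geq c_3\|w\|$ for all $w\in B$;
\item\label{reg:b} $r_{n+2}\geq\tau_nr_n$ for all $n\leq K$.
\end{enumerate}
Such a trajectory is also $K'$-regular for every $K'\leq K$. For $n\leq K$ put $v_n\coloneqq W_n/r_n$, so that $v_n\geq0$ and $\|v_n\|\leq1$.

The next proof tests the iteration against a positive combination of normal vectors. This idea is due to Spingarn \cite{Spi85}; see also the proof of \cite[Theorem~3.7]{BDNP16}. Here it has to work within a time window whose length does not depend on $d$.

\begin{lemma}\label{lem:hull}
For all $\varepsilon>0$ and $n_0\in\N$ there is a $K\geq n_0$, depending only on $\varepsilon,n_0,\gamma,\rho$ and $\tau$, such that for every $K$-regular trajectory the set $\conv\{v_{n_0},\dots,v_K\}$ contains a vector of norm at most $\varepsilon$.
\end{lemma}

\begin{proof}
For an interval $I$ of integers, let $h(I)$ be the minimum of $\|Pv\|^2$ over $\conv\{v_n:n\in I\}$. Call a number $h>0$ \emph{attainable} if for every $n_0$ there is a $K\geq n_0$ such that $h([n_0,K])\leq h$ for all $K$-regular trajectories, in all dimensions. The number $1$ is attainable. Let $h_*$ be the infimum of the attainable numbers. By \eqref{eq:coercive} with $a=\bar x$, \eqref{eq:limitsmall} and \eqref{eq:linear}, every $v\in\conv\{v_{n_0},\dots,v_K\}$ satisfies $\|v\|\leq C(\|Pv\|+\lambda^{n_0})$. Since we are free to increase $n_0$, it suffices to prove that $h_*=0$.

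Suppose that $h_*>0$, and put $\sigma=h_*^2/32$. By \eqref{eq:linear}, there is an integer $D\geq3$, independent of the trajectory, such that
\begin{equation}\label{eq:gap}
(D+1)\,r_{n+D}\leq\tfrac18h_*r_{n+2}\qquad\text{for all } n .
\end{equation}
Fix $n_0$, and choose an integer $M$ with
\begin{equation}\label{eq:chooseM}
M^{-1/2}<\min\big\{c_3\sqrt{h_*/2},\ h_*\tau_{n_0}/8\big\}.
\end{equation}
As $h_*+\sigma$ is attainable, there are intervals $I_0=\{n_0\},I_1,\dots,I_M$, independent of the trajectory and with $\min I_j>\max I_{j-1}+2D$, such that $h(I_j)\leq h_*+\sigma$ for all $j\geq1$ and all $K$-regular trajectories, where $K=\max I_M$. We show that all these trajectories satisfy $h([n_0,K])\leq h_*-\sigma$. As $n_0$ is arbitrary, this contradicts the definition of $h_*$.

Assume that one of them has $h\coloneqq h([n_0,K])>h_*-\sigma$. Let $u$ and $u_j$ be minimizers for $[n_0,K]$ and $I_j$, where $j\geq1$. Minimality gives $\ip{Pu}{v}\geq h$ for all $v\in\conv\{v_{n_0},\dots,v_K\}$. Thus $\|Pu_j-Pu\|^2\leq h(I_j)-h\leq(h_*/4)^2$, and
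\begin{equation}\label{eq:positive}
\ip{Pu_j}{W_n}\geq\tfrac12h_*r_n\qquad(n_0\leq n\leq K).
\end{equation}
By \eqref{eq:rec} and \eqref{eq:basic},
\[
0\leq y_k+w_k=\bar x-PW_{k+1}+Q(w_k-w_{k-1})\qquad(k\geq1).
\]
Let $n\geq n_0$ and $n+D<\min I_j$. Sum this inequality over $k=n+1,\dots,n+D$ and take the inner product with $u_j\geq0$. By \eqref{eq:limitsmall} and \eqref{eq:basic}, $\ip{u_j}{\bar x}\leq\Delta_{n+D+1}\leq r_{n+D}$. Together with \eqref{eq:positive} and \eqref{eq:gap}, this gives
\[
\ip{Qu_j}{w_n}\leq(D+1)r_{n+D}-\tfrac12h_*r_{n+2}\leq-\tfrac14h_*r_{n+2}.
\]
If $n+2D<\min I_j$, we can apply this at each of the times $n,\dots,n+D-1$ to obtain
\begin{equation}\label{eq:obtuse}
\ip{Qu_j}{W_n}\leq-\tfrac14h_*r_{n+2}+r_{n+D}\leq-\tfrac18h_*r_{n+2}.
\end{equation}
In particular, $\ip{Qu_i}{Qu_j}\leq0$ for $1\leq i<j\leq M$. The average $\bar u$ of $u_1,\dots,u_M$ therefore satisfies $\|Q\bar u\|\leq M^{-1/2}$. Under condition \ref{reg:a}, however, $\|Q\bar u\|\geq c_3\|P\bar u\|\geq c_3\sqrt{h_*/2}$. Under condition \ref{reg:b}, inequality \eqref{eq:obtuse} gives $\|Q\bar u\|\geq-\ip{Q\bar u}{v_{n_0}}\geq h_*\tau_{n_0}/8$. Both contradict \eqref{eq:chooseM}.
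\end{proof}

We also need a replacement for the sign constraint \eqref{eq:backward}.

\begin{lemma}\label{lem:sign}
The vectors $f_n\coloneqq w_n-W_{n+1}=W_n-2W_{n+1}$ satisfy
\[
|f_n|\leq W_n,\qquad(Pf_n)^-\leq\bar x+w_{n+1},\qquad\max\{\|f_n\|,\|f_{n+1}\|,\|f_{n+2}\|\}\geq c\,r_n .
\]
\end{lemma}

\begin{proof}
The first inequality is clear. The second follows from $y_{n+1}\geq-w_{n+1}$ and the identity
\begin{equation}\label{eq:yf}
y_{n+1}=\bar x-w_n+Pf_n .
\end{equation}
Let $\phi$ be the maximum in the third inequality, and write $\approx$ for equality up to an error of norm at most $C\phi$. Then $W_n\approx2W_{n+1}\approx4W_{n+2}\approx8W_{n+3}$, so
\[
w_n\approx W_n/2,\qquad w_{n+1}\approx W_n/4,\qquad w_{n+2}\approx W_n/8 .
\]
By \eqref{eq:yf}, $w_{n+1}\approx(w_n-\bar x)^+$ and $w_{n+2}\approx(w_{n+1}-\bar x)^+$. For nonnegative numbers $t$ and $a$ we have $((t-a)^+-a)^+=(2(t-a)^+-t)^+$. Hence $w_{n+2}\approx(2w_{n+1}-w_n)^+\approx0$, and $\|W_n\|\leq C\phi$. Finally, by \eqref{eq:linear} there is a constant $k$ with $r_{n+k}\leq r_n/2$. As $0\leq w_l\leq W_n$ for $l\geq n$, we get $r_n/2\leq k\|W_n\|$.
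\end{proof}

\begin{proposition}\label{prop:dense}
There is a $K=K(\gamma,\rho,\tau)$ such that, for $d\geq2/\alpha$, every trajectory of an admissible pair that satisfies \ref{reg:a} or \ref{reg:b} has $|U_K|\leq\alpha d$.
\end{proposition}

\begin{proof}
Put $s=\lfloor\alpha d\rfloor\geq\alpha d/2$ and $M=\lceil C_2\log(2\ee/\alpha)\rceil$, and let $\varepsilon>0$ be a small constant. Lemma~\ref{lem:hull} provides successive intervals $I_1,\dots,I_M$ such that, for every $(\max I_M)$-regular trajectory, each set $\conv\{v_n:n\in I_j\}$ contains a vector of norm at most $\varepsilon$. By \eqref{eq:linear}, we can fix $K>\max I_M$ so that $\|\bar x_{U_K}\|\leq\varepsilon r_n$ for all $n\leq\max I_M$.

Suppose that $|U_K|>\alpha d$. Then the trajectory is $K$-regular. Put $u_0=\one/\sqrt d$, and choose successively $n_j\in I_j$ such that $u_j\coloneqq v_{n_j}$ satisfies $\ip{u_j}{u_0+\dots+u_{j-1}}\leq M\varepsilon$. All these vectors are nonnegative, so $\ip{u_i}{u_j}\leq M\varepsilon$ for $i\neq j$. Partition the coordinates into sets $V_0,\dots,V_M$ such that on $V_j$ the vector $u_j$ is the largest of $u_0,\dots,u_M$. For $j\geq1$,
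\[
|V_j|/d\leq\ip{u_0}{u_j}\leq M\varepsilon,\qquad\|u_j-(u_j)_{V_j}\|^2\leq\sum_{i\neq j}\ip{u_i}{u_j}\leq M^2\varepsilon .
\]
If $M^2\varepsilon\leq\alpha/8$, then $V_1,\dots,V_M$ have total size at most $s/4$. We can then choose $S\subseteq U_K\cap V_0$ with $|S|=\lceil s/2\rceil$, and $S,V_1,\dots,V_M$ have total size at most $s$.

By Lemma~\ref{lem:sign}, there is a $k\in\{n_j,n_j+1,n_j+2\}$ for which $g_j\coloneqq f_k/r_{n_j}$ satisfies
\[
\|g_j\|\geq c,\qquad|g_j|\leq u_j,\qquad(Pg_j)^-\leq\bar x/r_{n_j}+u_j .
\]
The restriction $g_j'\coloneqq(g_j)_{V_j}$ therefore has $\|g_j'\|\geq c-M\sqrt\varepsilon$ and $\|(Pg_j')^-_S\|\leq\varepsilon+2M\sqrt\varepsilon$. Since $s/d\geq\alpha/2$, this contradicts \ref{R2} if $\varepsilon=\varepsilon(\gamma,\rho)$ is small enough.
\end{proof}

\subsection{The case of a fixed starting point}\label{sec:fixed}

Condition \ref{reg:a} is available when $\delta\leq1/2-\gamma$. In the remaining cases we verify condition \ref{reg:b} by revealing $L$ one iteration at a time. This conditioning technique goes back to Bolthausen \cite{Bol14}; for orthogonally invariant matrices see \cite{RSF19}.

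\begin{lemma}\label{lem:nodrop}
Fix $R>0$, $p\in B$ and $x_0$ with $\|x_0-p\|=\sqrt d$, and let $A=p+L$. Suppose that $p_i\leq R$ for at least $\alpha d/2$ indices. For every $n$ there are $\sigma_n,\Gamma_n>0$, depending only on $n,\gamma$ and $R$, such that
\[
\Prob\big(\|w_n\|<\sigma_n\sqrt d\,\big)\leq\Gamma_n/d .
\]
\end{lemma}

\begin{proof}
Put $a_{-1}=p$, $q_0=x_0-p$ and $q_{n+1}=w_n$. By \eqref{eq:rec},
\[
a_n=a_{n-1}+Pq_n,\qquad y_n=a_{n-1}-q_n+2Pq_n .
\]
Since $p\in A\cap B$, we have $\|q_{n+1}\|\leq\|y_n-p\|\leq\sqrt d$. Let $\mathcal F_n$ be the $\sigma$-algebra generated by $Pq_0,\dots,Pq_{n-1}$, and let $H_n=\Span\{q_k,Pq_k:k<n\}$. The space $H_n$ is invariant under $P$. This space, the restriction of $P$ to it, and the vectors $q_n,a_{n-1}$ are $\mathcal F_n$-measurable. For a fixed $q$, orthogonal invariance shows that, given $Pq$, the part of $L$ orthogonal to $q$ and $Pq$ is uniformly distributed in $\{q,Pq\}^\perp$. By induction, given $\mathcal F_n$, the space $L\cap H_n^\perp$ is uniformly distributed in $H_n^\perp$, and its dimension is a known number between $m-2n$ and $m$.

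We show by induction that $\dist(q_n,H_n)\geq\sigma_{n-1}\sqrt d$ with probability $1-O(1/d)$, which implies the lemma. Implied constants may depend on $n,\gamma$ and $R$. The case $n=0$ holds with $\sigma_{-1}=1$.

Condition on $\mathcal F_n$, assume the inequality for $n$, and put $H=H_n+\R q_n$. Apply \eqref{eq:beta} inside $H_n^\perp$ to the component of $q_n$ in that space, and condition on $\beta$ as well. With probability $1-O(1/d)$ we have $\beta(1-\beta)\geq\gamma/4$, and then
\[
y_n=h+t\sqrt d\,\xi,\qquad\sqrt\gamma\,\sigma_{n-1}\leq t\leq1,\qquad H_{n+1}=H+\R\xi .
\]
Here $h$ and $t$ are now fixed, and $\xi$ is uniform on the unit sphere of $H^\perp$. We realize $\xi$ as $P_{H^\perp}g/\|P_{H^\perp}g\|$ for a standard Gaussian vector $g\in\R^d$.

As $\|h-p\|\leq2\sqrt d$, the set $J=\{i:|h_i|\leq R+4/\sqrt\alpha\}$ has at least $\alpha d/4$ elements. Define $\psi_i=g_i^2-1$ for $i\in J$, and $\psi_i=0$ otherwise. Integrating by parts twice gives
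\[
\E\big[\psi_i(h_i+tg_i)^-\big]=\frac{t}{\sqrt{2\pi}}\exp\Big(-\frac{h_i^2}{2t^2}\Big)\qquad(i\in J).
\]
Thus $\ip{\psi}{(h+tg)^-}$ has mean at least $2\kappa d$, for some $\kappa=\kappa(n,\gamma,R)>0$, and variance $O(d)$. Moreover, $\E\|P_H\psi\|^2$ and $\E\|P_Hg\|^2$ are $O(1)$, while $\E\ip{\psi}{g}^2$ and the variances of $\|g\|^2$ and $\|\psi\|^2$ are $O(d)$. Put $\varepsilon=\kappa/12$. By Chebyshev's inequality, with probability $1-O(1/d)$,
\begin{gather*}
\ip{\psi}{(h+tg)^-}\geq\kappa d,\qquad\|\psi\|\leq2\sqrt d,\qquad|\ip{\psi}{g}|\leq\varepsilon d,\\
\|P_H\psi\|\leq\varepsilon\sqrt d,\qquad\|\sqrt d\,\xi-g\|\leq\varepsilon\sqrt d .
\end{gather*}
On this event $\|P_{H_{n+1}}\psi\|\leq\|P_H\psi\|+|\ip{\psi}{\xi}|\leq4\varepsilon\sqrt d$. Therefore
\[
(\kappa-2\varepsilon)d\leq\ip{\psi}{w_n}\leq4\varepsilon d+2\sqrt d\,\dist(w_n,H_{n+1}),
\]
and the induction continues with $\sigma_n=\kappa/4$.
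\end{proof}

\begin{proposition}\label{prop:fixed}
Fix $p\in B$ and $x_0\in\R^d$, and let $A=p+L$. With probability at least $1-C/d$, the following implication holds: if $(z,x_0)$ is $(\alpha,\rho)$-admissible for some $z\in A$, then $|U_K|\leq\alpha d$. Here $K$ and $C$ depend only on $\gamma$ and $\rho$.
\end{proposition}

\begin{proof}
The case $x_0=p$ is trivial, so we rescale to $\|x_0-p\|=\sqrt d$. Then $\|\bar x-p\|\leq\sqrt d$ and $\Delta_0\leq2\sqrt d$. The inequalities \eqref{eq:linear} are invariant under scaling. Hence there is a $C'=C'(\gamma,\rho)$ such that, whenever \ref{R1} and \ref{R2} hold and $z$ exists,
\[
r_0\leq C'\sqrt d,\qquad\|p_{U_0}\|\leq\|p-\bar x\|+\|\bar x_{U_0}\|\leq C'\sqrt d .
\]
With $R=C'\sqrt{2/\alpha}$, at most $\alpha d/2$ indices in $U_0$ then have $p_i>R$. If fewer than $\alpha d/2$ coordinates of $p$ are at most $R$, it follows that $|U_0|\leq\alpha d$.

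Otherwise Lemma~\ref{lem:nodrop} applies. Put $\tau_n=\sigma_{n+2}/C'$, and let $K$ be given by Proposition~\ref{prop:dense}. With probability at least $1-C/d$ we have $\|w_{n+2}\|\geq\sigma_{n+2}\sqrt d$ for all $n\leq K$. Together with $r_n\leq C'\sqrt d$, this gives condition \ref{reg:b}. Propositions~\ref{prop:random} and~\ref{prop:dense} finish the proof.
\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Proposition~\ref{prop:random}. Suppose that the trajectory of an admissible pair has $|U_K|\leq\alpha d$ for a constant $K$. Since $\Delta_{n+1}\leq r_n$, $r_K\leq C\Delta_0$ and $\Delta_n\leq\Delta_0$, Proposition~\ref{prop:sparse} gives \eqref{eq:goal}.

In case \ref{main:uniform}, condition \ref{reg:a} holds by \ref{R3}. Proposition~\ref{prop:dense}, with any fixed sequence $\tau$, provides one such $K$ for all admissible pairs. In case \ref{main:fixed}, we use Proposition~\ref{prop:fixed} with $p=z$.
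\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
For $A=L$ we have $T(x)=\frac12(x+|Px-Qx|)$. This operator does not change when $L$ is replaced by $L^\perp$, so we may assume $\delta\geq1/2+\gamma$.

Let $u$ be the point of least norm in $\conv\{Pe_1,\dots,Pe_d\}$. Then $u_i=\ip{u}{Pe_i}\geq\|u\|^2$ for all $i$, and $\|u\|\geq c_3/\sqrt d$ by \ref{R3}. The vector $z=\|x_0\|u/\|u\|\in L$ satisfies
\[
z_i\geq c_3\|x_0\|/\sqrt d\geq\tfrac12c_3\|x_0-z\|/\sqrt d .
\]
So $(z,x_0)$ is $(\alpha,c_3/2)$-admissible, and $\bar x\in L\cap B$. Proposition~\ref{prop:fixed} with $p=0$ gives \eqref{eq:goal} as in the previous proof.

By \cite[Proposition~3.4]{DDLR23}, for two closed convex cones in $\R^d$ the only point in the range of $T$ that $T$ maps to zero is zero itself. Since the convergence is finite, $\bar x=0$ would force $T(x_0)=0$. This leaves finitely many possible values of $Px_0$, so it has probability zero by \eqref{eq:beta}.
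\end{proof}

\section{Slow trajectories}\label{sec:lower}

To prove Theorem~\ref{thm:lower}, we find a long chain of disjoint sets of coordinates in which each set activates the next one and keeps all later ones inactive. We first record that a small block of $Q$ is nearly Gaussian.

\begin{lemma}\label{lem:gauss}
Let $D=\lfloor d^{1/10}\rfloor$ and $\sigma^2=\delta(1-\delta)/d$. The total variation distance between the law of $(Q_{ij})_{1\leq i<j\leq D}$ and that of independent $N(0,\sigma^2)$ variables tends to zero as $d\to\infty$.
\end{lemma}

\begin{proof}
The leading $D\times D$ block $X$ of $P$ has the matrix beta distribution \cite[Section~3.3]{Mui82}. Its density, on the symmetric matrices with spectrum in $(0,1)$, is proportional to
\[
\det(X)^{(m-D-1)/2}\det(\Id-X)^{(d-m-D-1)/2}.
\]
Put $Y=X-\delta\Id$. On the set $\{\|Y\|\leq d^{-2/5}\}$, Taylor expansion in the eigenvalues shows that the logarithm of the density equals a constant plus
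\[
-\frac{\operatorname{tr}Y^2}{4\sigma^2}+O\big(D^2\|Y\|+dD\|Y\|^3\big)=-\frac{\operatorname{tr}Y^2}{4\sigma^2}+O(d^{-1/10}).
\]
The main term corresponds to a symmetric Gaussian matrix whose entries above the diagonal are independent $N(0,\sigma^2)$ variables. The set has probability $1-o(1)$ under both laws: under the first by \ref{R1}, and under the second because the Gaussian matrix has expected norm $O(\sigma\sqrt D)$. The two densities therefore have ratio $1+o(1)$ on this set. Finally, $Q_{ij}=-Y_{ij}$ for $i\neq j$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\Lambda=(\log d)/100$ and $N=\lfloor\Lambda^2\rfloor$. With probability tending to one, there are pairwise disjoint nonempty sets $S_0,\dots,S_N$, of total size $s\leq d^{1/50}$, such that for $0\leq n<N$,
\begin{equation}\label{eq:pattern}
(Q\one_{S_n})_i\geq1/d\quad(i\in S_{n+1}),\qquad(Q\one_{S_n})_i\leq-1/d\quad(i\in S_k,\ k\geq n+2).
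\end{equation}
\end{lemma}

\begin{proof}
We prescribe the sizes $|S_N|=1$ and $|S_n|=\lceil s_n/\Lambda\rceil$, where $s_n=\sum_{k>n}|S_k|$. Then $s_{n-1}+\Lambda\leq(1+1/\Lambda)(s_n+\Lambda)$, so $s\leq(1+\Lambda)\ee^\Lambda\leq d^{1/50}$ for large $d$. Among the first $D$ coordinates, reserve $s$ disjoint groups of size $b=\lfloor d^{2/25}\rfloor$, and assign $|S_n|$ of these groups to the index $n$. By Lemma~\ref{lem:gauss}, we may treat the entries of $Q$ between distinct reserved coordinates as independent $N(0,\sigma^2)$ variables, subject to symmetry.

Take for $S_N$ the first element of its group. Suppose that $S_N,\dots,S_{n+1}$ have been chosen using only entries between coordinates of their own groups. The entries between these $s_n$ chosen coordinates and the $t=|S_n|$ groups assigned to $n$ are independent of that choice. Call a set containing one element from each of these $t$ groups a \emph{candidate}. Let $Z$ count the candidates for which all $s_n$ quantities in \eqref{eq:pattern} have the required signs. Then $\E Z=b^t2^{-s_n}$.

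If two candidates share $j$ elements, their quantities at a given coordinate are centered Gaussian variables with correlation $j/t$. Both have a prescribed sign with probability
\[
\frac14\Big(1+\frac2\pi\arcsin\frac jt\Big)\leq\frac14\exp(j/t).
\]
Different coordinates are independent, and $s_n/t\leq\Lambda$. The overlap of two uniformly chosen candidates is binomial with parameters $t$ and $1/b$. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\leq\Big(1+\frac{\ee^\Lambda}{b}\Big)^t=1+O(d^{-1/20}),
\]
and $Z>\frac12\E Z$ with probability $1-O(d^{-1/20})$.

Let $Z'$ count the candidates with the required signs for which one of the quantities has absolute value less than $1/d$. Each quantity has variance at least $\sigma^2$, and its absolute value is independent of the signs. So $\E Z'\leq Csd^{-1/2}\,\E Z$, and Markov's inequality gives $Z'\leq\frac12\E Z$ with probability $1-O(d^{-1/20})$. When $Z>Z'$, some candidate satisfies \eqref{eq:pattern}, and we take it as $S_n$. The total failure probability is $O(Nd^{-1/20})=o(1)$.
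\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume \ref{R1} and the conclusion of Lemma~\ref{lem:chain}. Put $\varepsilon=d^{-2}$, and define
\[
w_n=\varepsilon^{n+1}\one_{S_n}\quad(0\leq n\leq N),\qquad w_n=0\quad(n>N).
\]
As before, let $W_n=\sum_{k\geq n}w_k$ and $r_n=\sum_{k\geq n}\|w_k\|$. For large $d$,
\begin{equation}\label{eq:rsmall}
r_n\leq2\sqrt s\,\varepsilon^{n+1}\leq\varepsilon^n/(2d)\qquad(n\geq0).
\end{equation}

We first construct the limit. On $S=S_1\cup\dots\cup S_N$ prescribe
\begin{equation}\label{eq:limit}
\bar x_i=(Qw_{n-1}-Qw_n+PW_{n+1})_i\qquad(i\in S_n,\ 1\leq n\leq N).
\end{equation}
By \eqref{eq:pattern} and \eqref{eq:rsmall}, $\varepsilon^n/(2d)\leq\bar x_i\leq1$ for $i\in S_n$. By \ref{R1}, the principal submatrix of $P$ indexed by $S$ has smallest eigenvalue at least $\gamma/2$. Hence there is a vector $u$ supported in $S$, with $\|u\|\leq2\sqrt s/\gamma$, such that $\bar x\coloneqq\one+Pu\in A$ has the coordinates \eqref{eq:limit}. For $i\notin S$, property \ref{R1} gives $|(Pu)_i|\leq\eta(s+1)\|u\|\leq1/2$, so $\bar x_i\geq1/2$. In particular, $\bar x\in A\cap B$.

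For $n\geq1$ define $x_n'=\bar x-PW_n+Qw_{n-1}$. Then $P_A(x_n')=\bar x-PW_n$, and
\[
y_n\coloneqq R_A(x_n')=\bar x-PW_n-Qw_{n-1}.
\]
We check that $y_n^-=w_n$.
\begin{itemize}
\item If $i\in S_n$, then $(y_n)_i=-(w_n)_i$ by \eqref{eq:limit}.
\item If $i\in S_k$ with $k>n$, then $(y_n)_i\geq\varepsilon^n/d-r_n>0$ by \eqref{eq:pattern} and \eqref{eq:rsmall}.
\item For every other $i$, we have $\bar x_i\geq\varepsilon^{n-1}/(2d)\geq r_{n-1}\geq\|y_n-\bar x\|$, so $(y_n)_i\geq0$.
\end{itemize}
It follows that $T(x_n')=\bar x-PW_n+w_n=x_{n+1}'$.

Start the method at $x_0\coloneqq x_1'$. Then $x_n=x_{n+1}'$ converges to $\bar x$. We have $\|x_0-\bar x\|\leq r_0\leq1$, and so $\|x_0-\one\|\leq\|u\|+1\leq d^{1/50}$ for large $d$. Finally, by \ref{R1} and $\log d\leq C\sqrt N$,
\[
\|x_N-\bar x\|=\|Qw_N\|\geq\sqrt{\gamma/2}\;d^{-2(N+1)}\geq\exp(-CN^{3/2}).
\]
This also shows that $x_0\neq\bar x$, and completes the proof.
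\end{proof}

\section{Conclusion and Outlook}

The rotation that makes the Douglas--Rachford method stop in the plane also governs random linear feasibility problems in high dimension. Under the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:cones} it leads to an exact solution in $O(\log^2d)$ steps. For $\delta\leq1/2-\gamma$ this is the true order of the worst admissible pair. The constants produced by Lemmas~\ref{lem:hull} and~\ref{lem:nodrop} are not meant as practical estimates.

Our results leave three questions open. The slow starting points of Section~\ref{sec:lower} depend on $L$, so a starting point fixed in advance may need far fewer than $\log^2d$ steps. For $\delta\geq1/2$, and for two cones, we do not know whether a polylogarithmic bound holds simultaneously for all admissible starting points. Finally, it would be interesting to find the termination time when the orthant is replaced by the cone of positive semidefinite matrices.

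\end{document}
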